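# Bi-criteria scheduling with multiplicative machine costs: an approximation scheme for unique ranks and hardness with ties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bi-criteria scheduling; Maximum machine cost; Total completion time; Bag constraints; Approximation schemes

## Abstract

Jobs are to be scheduled on identical parallel machines, and job $j$ costs $a_i\times c_j$ on machine $i$. Among the schedules of minimum total completion time, we seek one of least maximum machine cost. These schedules arise by dividing the jobs into ranks according to their processing times and giving each machine at most one job per rank. When the division is unique, for instance when the processing times are distinct, we give a polynomial-time approximation scheme for arbitrarily many machines and arbitrary factors $a_i$. The same algorithm is a polynomial-time approximation scheme for makespan minimization with bag constraints on uniform machines. When ties permit several divisions and the costs are encoded in binary, no polynomial-time algorithm achieves a constant ratio unless P = NP. With ties, a scheme still exists if the number of distinct factors is fixed.

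## 1. Introduction

A schedule determines both when the jobs are finished and how the cost of the work is shared among the machines. Many schedules usually attain the minimum total completion time, and they may share the cost very differently. It is therefore natural to choose one in which the most expensive machine costs as little as possible.

Consider, for example, a firm whose workshops are equally fast but charge different rates. The charge for an order is the rate of the workshop multiplied by the resources that the order consumes. The firm wants the shortest average waiting time and, subject to that, a small maximum bill per workshop.

Leung, Lee, and Pinedo (2012) studied the complexity of scheduling with such assignment costs. Lee et al. (2014) gave approximation algorithms for the problem just described, denoted LEX$(\sum C_j,MMC)$. For additive costs $a_i+c_j$ on $m$ machines, they obtained the ratio $2-1/m$. For multiplicative costs $a_i\times c_j$, they showed that a natural heuristic has an unbounded ratio, and they obtained the ratio $2-\frac1{2(m-1)}$ when $a_1=\dots=a_{m-1}=1\le a_m$. Li (2026b) recently gave a polynomial-time approximation scheme (PTAS) for additive costs. For the companion problem with makespan and total cost, Li (2026a) obtained a $(1+\varepsilon,1)$-approximation under both cost functions.

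A second line of work concerns *bag constraints*: the jobs are partitioned into bags, and no machine may receive two jobs of one bag. For makespan minimization on identical machines, Das and Wiese (2017) gave a PTAS, and Grage, Jansen, and Klein (2019) gave an efficient PTAS. Das and Wiese also excluded constant ratios on unrelated machines under a standard complexity assumption. On uniform machines, Page and Solis-Oba (2020) obtained a PTAS when the numbers of speeds and bags are both fixed. We know of no earlier PTAS for arbitrary speeds and bags.

This paper treats multiplicative costs, where the answer depends on ties among the processing times.

- If no tie crosses a rank boundary, there is a PTAS for arbitrary factors $a_i$ (Theorem 1). This is our main result, and it includes a PTAS for bag constraints on uniform machines.
- With arbitrary ties, there is a PTAS for any fixed number of distinct factors (Theorem 2). This covers the special case of Lee et al. and is a short adaptation of the method of Li (2026b).
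- With arbitrary ties and binary-encoded costs, no constant ratio is achievable in polynomial time unless P = NP (Theorem 3).

Section 2 defines the problem. Section 3 deals with unique ranks and Section 4 with ties. Section 5 compares the results and lists open questions. The appendix contains a conversion procedure used in Section 3.

## 2. Problem description

There are $n$ jobs and $m$ identical machines, and preemption is not allowed. Job $j$ has a processing time $p_j>0$ and an integer parameter $c_j\ge0$. Machine $i$ has an integer factor $a_i\ge1$. All numbers are encoded in binary. If machine $i$ receives the job set $J_i$, the maximum machine cost is
$$MMC=\max_i\ a_i\sum_{j\in J_i}c_j .$$
Let $MMC^*$ be its least value over the schedules that minimize the total completion time $\sum C_j$. A *$(1,\beta)$-approximation* returns a schedule with minimum $\sum C_j$ and $MMC\le\beta\,MMC^*$. We assume $m\le n$, since at most the $n$ cheapest machines are needed, and we assume that some $c_j$ is positive.

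List the jobs by nondecreasing processing time. Cut the list into *ranks* $R_1,\dots,R_k$ of $m$ jobs each, except that $R_1$ may be smaller. Each machine runs its jobs shortest first. It is well known that an assignment minimizes $\sum C_j$ if and only if, for some such list, no machine receives two jobs of one rank; see Li (2026b, Section 2). The ranks are *unique* if jobs in different ranks have different processing times. In that case the ranks are simply bags.

We use dual approximation, as in Hochbaum and Shmoys (1988). Fix $\varepsilon\le1/4$ with $1/\varepsilon$ a positive integer. A number is *round* if it equals $2^e(1+h\varepsilon)$ for integers $e$ and $0\le h<1/\varepsilon$. Given a target $V\ge1$:

- the *size* $s_j$ of job $j$ is $c_j$ rounded up to a round number, with zero left unchanged;
- the *capacity* of machine $i$ is $(1+\varepsilon)V/a_i$, rounded up likewise;
- the *load* of a machine is the total size of its jobs.

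If $MMC^*\le V$, an optimal schedule respects the capacities. It suffices to find, in that case, a schedule with minimum $\sum C_j$ whose loads are at most $1+8\varepsilon$ times the capacities. Binary search over the integers $V$ then gives the ratio $(1+8\varepsilon)(1+\varepsilon)^2$. Constants in $O(\cdot)$ may depend on $\varepsilon$.

The following lemma combines edge coloring with the sorting device of Shmoys and Tardos (1993). Li (2026b) uses a similar step.

**Lemma 1.** *Consider a set of jobs of total size $P$, with at most $\mu$ jobs from each bag. Suppose it has two parts: in the first, every size occurs a multiple of $\mu$ times, and in the second, all sizes are at most $x$. Then the jobs can be assigned in polynomial time to $\mu$ machines, respecting the bags, with all loads at most $P/\mu+x$.*

**Proof.** Divide the first part into sets of $\mu$ jobs of equal size. Sort the second part by nonincreasing size and cut it into sets of $\mu$ jobs, the last possibly smaller. The jobs are the edges of a bipartite multigraph between bags and sets, of maximum degree at most $\mu$. By König's theorem it has a proper edge coloring with $\mu$ colors, which we use as machines.

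The first part is shared equally. In the second part, a machine's job from the first set has size at most $x$. Its job from any later set is no larger than the average job of the preceding set. Summing gives the bound. □

## 3. Total completion time and maximum machine cost with unique ranks

In this section the jobs are partitioned into arbitrary bags of at most $m$ jobs. Jobs of size zero are set aside and inserted at the end. An assignment is *proper* if it respects the bags, and *feasible* if it also respects the capacities.

Like Hochbaum and Shmoys (1988), we pass through the job sizes from large to small by dynamic programming. Bags cause two difficulties. Every bag has its own history of occupied machines, and a decision at one scale can affect machines at many other scales. Section 3.1 replaces the capacity constraints by conditions on intervals of machines. Section 3.2 shows that only a few bags need individual attention at any time. Section 3.3 shows that $O(\log n)$ bits suffice to keep track of the intervals.

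We use the constants
$$H=4/\varepsilon^4,\qquad \tau_h=\varepsilon^32^{-h}\ \ (1\le h\le H),\qquad \delta=\varepsilon\tau_H/2,\qquad \gamma=\varepsilon^2/24,$$
$$\theta=\varepsilon\delta\gamma/2,\qquad \Omega=\frac{2}{\varepsilon\theta^2},\qquad \eta=\frac{\gamma}{2\Omega},\qquad \nu=\Big\lceil \frac{2(1+1/\eta)}{\varepsilon\gamma}\Big\rceil .$$
The last constant $\rho$ is a power of two, sufficiently large in terms of $\varepsilon$. In particular, $\rho^{-1/2}\le\theta^{3\nu+1}$.

Let $T_1\ge\dots\ge T_m$ be the sorted capacities. We scale sizes and capacities by a power of two so that $T_1\le\rho^{-2}$, and we reject $V$ if some size exceeds $T_1$.

### 3.1. Layouts and relaxed assignments

We place the machines in *positions* $1,\dots,m$, not necessarily in order of capacity. Let $u_t$ be the capacity of the machine in position $t$. Each position also receives a multiset $K_t$ of round numbers greater than $\delta T_t$, whose sum $\|K_t\|$ is at most $u_t$. Put
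$$f_t=(1+\varepsilon)u_t-\frac1H\sum_{h=1}^H\ \sum_{s\in K_t:\ s>\tau_hu_t}s. \tag{1}$$
This is the space left by the larger jobs, averaged over $H$ thresholds. Note that $\varepsilon u_t\le f_t\le(1+\varepsilon)u_t$.

These data form a *layout* if

- $f_1\ge\dots\ge f_m$;
- $\varepsilon T_t\le f_t\le2T_t$ for all $t$;
- positions with the same triple $(T_t,u_t,K_t)$ are consecutive.

In a layout,
$$\varepsilon T_t/2\le u_t\le2T_t/\varepsilon\qquad\text{and}\qquad\delta T_t\le\tau_Hu_t. \tag{2}$$
Positions with the same $T_t$ form a *class*. Positions with the same triple form a *group* $g$, with $m_g$ positions and triple $(T_g,u_g,K_g)$. By (2), the number of possible groups in a class is bounded in terms of $\varepsilon$, independently of $\rho$.

Let $d_j$ be the number of positions $t$ with $s_j\le\delta T_t$. Under a map $\pi$ from jobs to positions, job $j$ is *small* if $\pi(j)\le d_j$, and *large* otherwise. We call $\pi$ a *relaxed assignment* if every group $g$, with last position $r$, satisfies the following.

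- **(R1)** The sizes of the large jobs in $g$ form $m_g$ copies of $K_g$.
- **(R2)** Every bag has at most $m_g$ large jobs in $g$, and at most $r$ jobs in positions $1,\dots,r$.

For a set $I$ of positions, write $T(I)=\sum_{t\in I}T_t$. For an interval $I=(r,r']$, let $S(I)$ be the total size of the small jobs with $\pi(j)>r$ and $d_j\le r'$. The *excess* of $I$ is
$$E(I)=S(I)-\sum_{t\in I}(u_t-\|K_t\|).$$

A relaxed assignment may overload a machine heavily. The next lemma, proved in Appendix A, shows that this is harmless when the excesses are small.

**Lemma 2.** *Suppose a relaxed assignment satisfies $E(I)\le12\gamma T(I)$ for every interval $I$ that ends at the end of a class. Then a proper assignment with load at most $(1+8\varepsilon)u_t$ in each position $t$ can be computed in polynomial time.*

### 3.2. Standard assignments

*Band* $q$ consists of the positions with $\rho^{-q-1}<T_t\le\rho^{-q}$. Let $b(t)$ be the band of position $t$. Let $W_q$ be the sum of $T_t$ over band $q$, and let $N_q$ be the number of positions in bands before $q$.

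The $\nu$ numbers $\kappa=\theta^{3i}\rho^{-q}$, $1\le i\le\nu$, define disjoint subsets $\{t:\theta\kappa<T_t\le\kappa/\theta^2\}$ of band $q$. Choose one of them, $\kappa_q$, whose subset $Z_q$ satisfies
$$T(Z_q)\le W_q/\nu. \tag{3}$$
Then $\kappa_{q+1}\le\rho^{-1/2}\kappa_q$.

*Block* $q$ consists of the sizes in $(\kappa_{q+1},\kappa_q]$. A job of block $q$ has $d_j\ge N_q$. By (2), it satisfies $s_j\le u_t$ only in bands up to $q+1$. The index $q$ runs from $0$ to a polynomially bounded number $Q$ that exceeds the indices of all occupied bands and blocks. Block $0$ contains no job.

Let $A_q$ be the largest position $t\le N_{q-1}$ with $T_t+\dots+T_{N_{q-1}}\ge\eta W_q$, or $0$ if there is none. Then
$$T\big((A_q,N_{q-1}]\big)\le\eta W_q. \tag{4}$$
Block $q$ is *sparse* for a bag $B$ if $B$ has at most $A_q$ jobs of size greater than $\kappa_{q+1}$. Block $0$ is always sparse.

Sort each bag by nonincreasing size and cut it into *pieces* as follows.

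- Each sparse block $q$ starts a *primary piece* $X$. It covers block $q$ and those of blocks $q+1,q+2$ that precede the next sparse block. Its *limit* is $L_X=N_{q-1}$.
- Each block $q$ not yet covered forms a *secondary piece* $X$, with limit $L_X=N_{q-3}$. In this case block $q-2$ is not sparse.

In both cases $X$ belongs to *step* $q$, and $o_X$ denotes the number of jobs in earlier pieces of its bag. Along a bag, the limits never decrease. The pieces depend only on the instance.

Given a layout, a map from jobs to positions is *standard* if the jobs are divided into *remote* and *local* jobs as follows.

- **(S1)** Only primary pieces have remote jobs. Those of $X$ occupy positions $o_X+1,o_X+2,\dots$ in sorted order, and none lies beyond $L_X$.
- **(S2)** Each local job of a piece $X$ of step $q$ is in the first position of a group. That group lies beyond $L_X$ and in a band of index at most $q+3$.
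- **(S3)** The local jobs in a group $g$ have total size at most $2\Omega m_gT_g$.

Remote jobs are always small. We will use the following observation twice.

> **(∗)** In a standard assignment, let $r$ be the last position of a group $g$ in band $b$. For every bag $B$, either $B$ has at most $r$ jobs in positions $1,\dots,r$, or all its jobs there belong to pieces with limits below $r$. Such pieces belong to steps at most $b+3$ and have no remote job in $g$.

Indeed, let $X$ be the last piece of $B$ with a job in these positions. If $L_X\ge r$, then $X$ has at most $r-o_X$ jobs there, and the earlier pieces have at most $o_X$. Otherwise all the limits concerned are below $r$.

The proof of the next lemma repeatedly charges a job to a much larger job of the same bag. This resembles the filler jobs of Grage et al. (2019).

**Lemma 3.** *If a feasible assignment exists, then some layout has a standard relaxed assignment with $E(I)\le3\gamma T(I)$ for every interval $I$.*

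**Proof.** Take a feasible assignment. Evaluate (1) for each machine, using the sizes of all its jobs, and sort the machines by this value. Each value lies between $\varepsilon$ and $2$ times the machine's capacity, so $\varepsilon T_t\le f_t\le2T_t$ and (2) holds.

Let $K_t$ consist of the sizes above $\delta T_t$ in position $t$. By (2), the other jobs do not affect (1). Reordering machines with equal $f_t$ within each class gives a layout. Property (R1) holds, and $E(I)\le0$ for all $I$. We modify the assignment in three stages, none of which changes the group of a large job.

*Stage 1: sorting.* For each bag and each $q$, take the small jobs with sizes in $(\theta\kappa_q,\kappa_q/\theta]$. Permute them among their positions so that larger jobs come first. These ranges are disjoint for different $q$. Exchanging an inverted pair keeps both jobs small and increases no $S(I)$.

The resulting assignment $\pi_1$ is proper and has $E(I)\le0$. Its load in position $t$ is at most $u_t/\theta^2\le\Omega T_t$.

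*Stage 2: moving jobs beyond their limits.* All positions in this stage are read from $\pi_1$.

Let $X$ be a primary piece of step $q$, with $x$ jobs in positions up to $L_X$. Suppose $o_X+x>L_X$. Since $\pi_1$ is proper, at least $o_X+x-L_X$ jobs of earlier pieces lie beyond $L_X$. Match the last $o_X+x-L_X$ of the $x$ jobs to distinct such *partners*, and move each to its partner's position. Since block $q$ is sparse, the moved jobs have size at most $\kappa_{q+1}$.

Now let $X$ be a secondary piece of step $q$, and put $A=A_{q-2}$. Its bag has more than $A$ jobs of size above $\kappa_{q-1}$. Hence the jobs of $X$ in positions up to $A$ can be matched to distinct partners of such sizes in positions beyond $A$. If the partner lies beyond $L_X$, move the job to the partner's position.

Every remaining job of $X$ in a position up to $L_X$ either lies in $(A,L_X]$ or has a larger partner there. By (4), the total size of these jobs over all bags is at most $\Omega\eta W_{q-2}$. Distribute them greedily over band $q-2$, so that position $t$ receives at most $\Omega\eta T_t+\kappa_q\le(\gamma/2+1/\rho)T_t$.

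A job $j$ of block $q_0$ is a partner at most once for each later piece. The total size that it attracts is at most
$$2\sum_{q\ge q_0+2}\kappa_q\le4\rho^{-1/2}s_j .$$
Thus all moved jobs remain small. The total size moved to position $t$ is at most $(4\rho^{-1/2}\Omega+\gamma/2+1/\rho)T_t\le\gamma T_t$. So $S(I)$ grows by at most $\gamma T(I)$.

*Stage 3: standard positions.* Declare remote the jobs still in positions up to their limits, and place them as in (S1). Move every other job to the first position of its group, which increases no $S(I)$. Now (S1)–(S3) hold.

Stage 2 moved jobs only to later positions. After that stage, each bag therefore had at most $r$ jobs in positions up to $r$. If $r$ ends a group, Stage 3 does not change this count for pieces with limits below $r$. Hence (R2) follows from (∗).

It remains to bound the increase of $S(I)$, for $I=(r,r']$, caused by placing the remote jobs. Fix a bag and consider its remote jobs with $d_j\le r'$. Let $F$ be those in positions up to $r$ under $\pi_1$, and let $F^*$ be those in such positions now. The increase is $s(F)-s(F^*)$, where $s(\cdot)$ denotes total size. The set $F^*$ is an initial segment of the remote jobs of the bag.

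We may assume $F\not\subseteq F^*$. Let $j^\circ$ be the largest job of $F\setminus F^*$. Let $j^*$ be the first remote job not in $F^*$, and let its piece $X$ belong to step $q$. Let $U$ be the set of local jobs in the pieces before $X$, and put $U'=\{j\in U:\pi_1(j)>r\}$.

The new position of $j^*$ is $|U|+|F^*|+1$, and it exceeds $r$. Since $\pi_1$ is proper, $|F|+|U\setminus U'|\le r$. Hence $|F|-|F^*|\le|U'|$. Every job of $F^*$ is at least as large as $j^\circ$, so
$$s(F)-s(F^*)\le|U'|\,s_{j^\circ}.$$
Charge $s_{j^\circ}$ to each $j\in U'$. Note that $s_j>\kappa_q\ge s_{j^*}\ge s_{j^\circ}$.

*Case 1: $s_{j^\circ}\le\theta s_j$.* If $j$ is small, then $d_j\le d_{j^\circ}\le r'$, so $j$ counts in $S(I)$ under $\pi_1$. If $j$ is large and $t=\pi_1(j)$, then $s_{j^\circ}\le\theta u_t\le\delta T_t$, so $r<t\le d_{j^\circ}\le r'$. Since $E(I)\le0$ under $\pi_1$, these charges sum over all bags to at most $\theta\sum_{t\in I}u_t\le\gamma T(I)$.

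*Case 2: $s_{j^\circ}>\theta s_j$.* Both sizes lie in $(\theta\kappa_q,\kappa_q/\theta]$, and $\pi_1(j^\circ)\le r<\pi_1(j)$. By Stage 1, $j$ must be large. By (2), $\pi_1(j)\in Z_q$. By (3), the charges of this kind for a given $q$ sum over all bags to at most $2W_q/(\varepsilon\nu)$.

Moreover, $j^*$ lies in the sparse block $q$, so $r<A_q$. Also $r'\ge d_{j^\circ}\ge N_q$. Thus $W_q\le T(I)/\eta$ for every $q$ that occurs, and all but at most one of these bands lie inside $I$. The total charge is at most $2(1+1/\eta)T(I)/(\varepsilon\nu)\le\gamma T(I)$.

Stage 2 and the two cases together give $E(I)\le3\gamma T(I)$. □

### 3.3. Keeping track of the intervals

Represent position $t$ by the segment $[x_{t-1},x_t]$, where $x_t=T_1+\dots+T_t$. Take a nonempty interval $I_0$ that ends at the end of a class, and let $2^c\le T(I_0)<2^{c+1}$. Extend the union of its segments outward to multiples of $\varepsilon\gamma2^{c-1}$. The positions whose segments lie in the extension form an interval $I\supseteq I_0$, called a *test*.

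We have $T(I\setminus I_0)\le\varepsilon\gamma T(I_0)$ and $S(I_0)\le S(I)$. By (2),
$$E(I)\le9\gamma T(I)\quad\Longrightarrow\quad E(I_0)\le12\gamma T(I_0). \tag{5}$$
The *level* of a test is $\lfloor\log_2T(I)\rfloor$. Each point of the line lies in at most $\Gamma$ distinct tests of any one level, where $\Gamma$ depends on $\varepsilon$ but not on $\rho$.

Fix a standard assignment and a test $I=(r,r']$. Let $S_q(I)$ be the part of $S(I)$ due to pieces of step $q$, and put
$$e_q(I)=S_q(I)+\sum_{t\in I,\ b(t)=q}\big(2T_t/\varepsilon-u_t+\|K_t\|\big).$$
These numbers are nonnegative, and
$$\sum_qe_q(I)=E(I)+2T(I)/\varepsilon. \tag{6}$$
They vanish unless $b(r+1)-3\le q\le b(r'+1)$, where $b(m+1)=Q$. Steps in this range are *relevant* to $I$.

Let $e_q^0(I)$ be the total size of the jobs of step $q$ that have $d_j\le r'$ and are not among the first $r$ jobs of their bag. It does not depend on the assignment. We claim that
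$$|e_q(I)-e_q^0(I)|\le w_q:=3\Omega(W_{q-3}+\dots+W_{q+3}). \tag{7}$$

To see this, fix a piece $X$ and $x>0$. Suppose $X$ has $z$ remote and $y$ local jobs with $s_j\ge x$ and $d_j\le r'$. Put $\psi(z)=(o_X+z-r)^+-(o_X-r)^+$. Then $e_q^0(I)$ counts $\psi(z+y)$ of these jobs, while $S_q(I)$ counts between $\psi(z)$ and $\psi(z)+y$. The two counts differ by at most $y$. Integrating over $x$ and summing over pieces bounds $|S_q(I)-e_q^0(I)|$ by the total size of the local jobs of step $q$. Now (7) follows from (S3), since the other part of $e_q(I)$ is at most $2W_q/\varepsilon$.

Call $w_q$ the *weight* of step $q$. The step is *late* for $I$ if $\sum_{q'\ge q}w_{q'}\le\gamma T(I)$. Among the relevant steps that are not late, choose a smallest set $\mathrm{Sig}(I)$ such that the rest have total weight at most $\gamma T(I)$. Taking the heaviest steps first finds such a set. By (7), replacing $e_q(I)$ by $e_q^0(I)$ for all relevant steps outside $\mathrm{Sig}(I)$ changes the sum (6) by at most $2\gamma T(I)$.

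The test $I$ is *open at $q$* if $\mathrm{Sig}(I)$ contains a step at most $q$ and a step at least $q$.

**Lemma 4.** *For every step $q^*$, the sum of $|\mathrm{Sig}(I)|$ over the tests open at $q^*$ is $O(\log n)$.*

**Proof.** Let $I=(r,r']$ be open at $q^*$. Then $b(r+1)\le q^*+3$, $b(r'+1)\ge q^*$, and $q^*$ is not late. Since $\sum_{q'\ge q}w_{q'}\le21\Omega m\rho^{3-q}$ for every $q$,
$$\rho^{-q^*-4}<T_{r+1}\le T(I)=O(m\rho^{-q^*}).$$
So the open tests have $O(\log n)$ levels. The same bounds show that a step which is relevant and not late for an open test lies within $O(\log n)$ of $q^*$.

The test contains the end of a class, and it satisfies $r<N_{q^*+4}$ and $r'\ge N_{q^*}$. It therefore contains a point $x_t$ where $t$ is a class boundary between $N_{q^*}$ and $N_{q^*+4}$. There are $O(1)$ such points, and hence $O(1)$ open tests per level.

Call $q$ *inner* for $I$ if $b(r+1)+3<q<b(r'+1)-3$. Bands $q-3,\dots,q+3$ then lie in $I$. At most 11 relevant steps are not inner. Independently of $I$, define
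$$D_q=\sum_{q^*+6<q'\le q}w_{q'}\quad(q>q^*+6),\qquad D_q=\sum_{q\le q'<q^*-6}w_{q'}\quad(q<q^*-6).$$
If $q$ is inner, then so is every step in its sum, and $D_q\le21\Omega T(I)$. The steps with $D_q\le\gamma T(I)/2$ have total weight at most $\gamma T(I)$.

By minimality, $|\mathrm{Sig}(I)|$ is therefore at most $11+13$ plus the number of steps within $O(\log n)$ of $q^*$ that satisfy
$$\gamma T(I)/2<D_q\le21\Omega T(I).$$
A given step satisfies this for only $O(1)$ levels, and hence for $O(1)$ open tests. Summing over the open tests proves the lemma. □

A *budget* for $I$ consists of numbers $\varphi_q(I)$, $q\in\mathrm{Sig}(I)$. Each is a nonnegative multiple of $\gamma T(I)/|\mathrm{Sig}(I)|$, and
$$\sum_{q\in\mathrm{Sig}(I)}\varphi_q(I)+\sum_{\text{relevant }q\notin\mathrm{Sig}(I)}e_q^0(I)\le(2/\varepsilon+6\gamma)T(I). \tag{8}$$
The multipliers sum to $O(|\mathrm{Sig}(I)|)$, so there are $2^{O(|\mathrm{Sig}(I)|)}$ budgets. This way of counting is taken from Chekuri and Khanna (2005). By Lemma 4, there are only $n^{O(1)}$ ways to choose budgets for all tests open at a given step.

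### 3.4. The algorithm

Let $\sigma=O(\log\rho)$ bound the number of round sizes in three consecutive blocks. Let $y_X(g,s)$ be the number of local jobs of size $s$ that piece $X$ has in group $g$. The piece is *heavy in $g$* if $y_X(g,s)>m_g/(7\sigma)$ for some $s$.

For the sizes and groups used by one step, $T_g/s\le\rho^7$. By (S3), each step of a standard assignment thus has only $O(1)$ heavy pieces. We record their bags individually, in the spirit of the priority bags of Grage et al. (2019).

A *profile* of step $q$ specifies:

- the ordered groups of band $q$, with their cardinalities and triples, using only machine capacities and only triples with $\varepsilon T_g\le f_g\le2T_g$;
- the totals $Y_q(g,s)=\sum_Xy_X(g,s)$ over the pieces of step $q$;
- a list of bags, with the numbers $y_X(g,s)$ for their pieces in step $q$.

The list may be up to 13 times as long as the bound on the number of heavy pieces per step. Each step has $n^{O(1)}$ profiles.

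**The network of a step.** Given the profiles near $q$, the placements of step $q$ are described by a flow. Each node $(X,s)$ has supply equal to the number of jobs of size $s$ in piece $X$. Each node $(g,s)$ has demand $Y_q(g,s)$.

For each group allowed by (S2), an arc from $(X,s)$ to $(g,s)$ carries $y_X(g,s)$. This flow is prescribed if the bag is listed. Otherwise it is at most $\lfloor m_g/(7\sigma)\rfloor$.

Each primary piece also has a directed path with one node per size, in decreasing order. The path leads to a common sink, which absorbs the remaining supply. Node $(X,s)$ has an arc to the path node for $s$. The flow $z_X(s)$ leaving that path node is the number of remote jobs of size at least $s$. The last arc has capacity $L_X-o_X$.

Integral flows give placements satisfying (S1) and (S2). For a test $I=(r,r']$, let $s^1>\dots>s^l$ be the sizes in $X$ with $d_j\le r'$, and let $s^{l+1}=0$. The remote jobs of $X$ contribute
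$$\sum_{i=1}^l(s^i-s^{i+1})\Big[\big(o_X+z_X(s^i)-r\big)^+-(o_X-r)^+\Big] \tag{9}$$
to $e_q(I)$. The rest of $e_q(I)$ is determined by the profiles. We use (9) for fractional flows too. It is convex and piecewise linear.

**The conditions at step $q$.**

- **(C1)** The values $f_t$ are nonincreasing over bands $q$ and $q+1$. Each capacity in $(\rho^{-q-1},\rho^{-q}]$ is used as often as it occurs among the machines.
- **(C2)** The totals $Y$ satisfy (R1) and (S3) for the groups of band $q$.
- **(C3)** Suppose a listed piece of step $q$, from bag $B$, is heavy in a group $g$ of band $b$ with last position $r$. Then $B$ is listed in all steps $b-3,\dots,b+3$, and it has at most $m_g$ large jobs in $g$. Its pieces of steps up to $b+3$ have at most $r$ jobs in positions $1,\dots,r$.
- **(C4)** The network has a fractional flow with $e_q(I)\le\varphi_q(I)$ for every test with $q\in\mathrm{Sig}(I)$.

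These conditions involve only the profiles of steps $q-6,\dots,q+6$. For (C1), this follows from (2). For (C3), all jobs of steps before $b-3$ lie before $g$, so their number is known. Condition (C4) is checked by linear programming.

**Algorithm A1$(V)$**

1. Compute the bands, pieces, tests and sets $\mathrm{Sig}(I)$. Reject if (8) fails for a test with $\mathrm{Sig}(I)=\emptyset$.
2. For each step $q$, enumerate the *states*. A state consists of profiles for the existing steps among $q-6,\dots,q+6$ and budgets for the tests open at $q$. Keep the states that satisfy (C1)–(C4).
3. Join two states of consecutive steps if they agree on all common entries. Find a path from step $0$ to step $Q$, and reject if there is none.
4. Round the flows along the path by Lemma 5.
5. Convert the resulting assignment by Lemma 2.

The rounding drops constraints one at a time, in the manner of Beck and Fiala (1981).

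**Lemma 5.** *The flows can be made integral in polynomial time so that every test satisfies*
$$\sum_{q\in\mathrm{Sig}(I)}e_q(I)\le\sum_{q\in\mathrm{Sig}(I)}\varphi_q(I)+\gamma T(I).$$

**Proof.** Fix a step $q$. Deleting the sink and the $O(\log^2\rho)$ nodes $(g,s)$ leaves trees with at most $2\sigma$ nodes each. So every simple undirected cycle has at most $\Lambda=O(\log^3\rho)$ arcs. The hidden constants here do not depend on $\rho$.

Confine the flow on each arc between the floor and the ceiling of its present value. Each $e_q(I)$ becomes an affine function of the flow, with coefficients between $0$ and $\rho^{-q}$. By (9), it is constant unless $I$ contains position $N_{q-1}$.

Number the tests that contain this position and have $q\in\mathrm{Sig}(I)$ as $I_1,I_2,\dots$, by nondecreasing $T(I)$. For $I=I_l$, put $\xi=T(I)\rho^{q-1}$. Then $\xi>1$ and $l\le\Gamma(\log_2\xi+2)$.

For $l$ from the last index down to $0$, move to a vertex of the polytope of flows that preserve $e_q(I_1),\dots,e_q(I_l)$, and then fix all integral arcs. At such a vertex, the cycle space of the fractional arcs has dimension at most $l$. No fractional arc is a bridge among the fractional arcs, because supplies and demands are integral. Each thus lies on one of at most $l$ fundamental cycles, so at most $l\Lambda$ arcs are fractional.

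The final flow is integral, and $e_q(I_l)$ has changed by at most
$$l\Lambda\rho^{-q}\le\frac{\Lambda\Gamma\,T(I)}{\rho}\cdot\frac{\log_2\xi+2}{\xi}\le\frac{3\Lambda\Gamma\,T(I)}{\rho\sqrt\xi}.$$
For a fixed test, $\xi$ grows by the factor $\rho$ from one step to the next. Its total change is therefore at most $6\Lambda\Gamma T(I)/\rho$. This is at most $\gamma T(I)$ for large $\rho$. □

**Theorem 1.** *For every fixed $\varepsilon'>0$, LEX$(\sum C_j,MMC)$ with $c_{ij}=a_i\times c_j$ and unique ranks has a deterministic polynomial-time $(1,1+\varepsilon')$-approximation. Makespan minimization with bag constraints on uniform machines has a PTAS. In both statements, the numbers of machines, bags and distinct factors or speeds are part of the input.*

**Proof.** Each step has $n^{O(1)}$ states, and there are polynomially many steps and tests. So A1 runs in polynomial time.

Suppose a feasible assignment exists, and take the assignment of Lemma 3. List a bag at step $q$ if it has a heavy piece within six steps of $q$. For $q\in\mathrm{Sig}(I)$, round $e_q(I)$ up to the next permitted multiple to obtain $\varphi_q(I)$. This adds at most $\gamma T(I)$ in total, so (6) and (7) give (8). The resulting states satisfy (C1)–(C4) and form a path.

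Conversely, take any path. By (C1), its profiles form a layout: positions at least two bands apart are correctly ordered because $\varepsilon T_t\le f_t\le2T_t$. By (C2), the rounded flows give a standard assignment that satisfies (R1).

We verify (R2) for a bag $B$ by induction over the groups. If a piece of $B$ is heavy in $g$, that piece is listed, and (R2) follows from (C3) and (∗). Otherwise $B$ has at most $m_g$ local jobs in $g$, since at most seven of its pieces can place local jobs there. Then (R2) follows from (∗) and the induction hypothesis.

Finally, (6), (7), (8) and Lemma 5 give $E(I)\le9\gamma T(I)$ for every test. By (5), Lemma 2 applies. Binary search on $V$, with $\varepsilon$ small enough, proves the first statement.

The algorithm accepts arbitrary bags of at most $m$ jobs. For the second statement, let the $c_j$ be the job lengths and the $a_i$ the inverse speeds, both scaled to integers. □

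## 4. Total completion time and maximum machine cost with ties

When a tie crosses a rank boundary, the algorithm must also choose the ranks.

### 4.1. The special case of few distinct factors

Here the dynamic program of Li (2026b) for additive costs carries over with little change. Add dummy jobs of zero processing time and zero cost so that $n=km$. Call a job *big* on a machine of capacity $u$ if $s_j>\varepsilon u$. In this subsection, a group consists of machines with the same capacity and the same multiset of big sizes. There are $O(1)$ possible groups.

**Algorithm A2$(V)$**

1. Enumerate the group cardinalities $m_g$ consistent with the capacities.
2. Assign the jobs to groups by dynamic programming, in nondecreasing order of processing time. For each group, record the number of jobs, the number of big jobs of each size, and the total size of the other jobs, each rounded up to a multiple of $\varepsilon u_g/n$.
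3. After the last job of each processing time, with $N$ jobs assigned, require each group to have between $m_g\lfloor N/m\rfloor$ and $m_g\lceil N/m\rceil$ jobs.
4. Accept if each group has its prescribed big jobs and a total rounded size of at most $(m_g+\varepsilon)u_g$.
5. Cut the job sequence of each group into $k$ consecutive portions of $m_g$ jobs. Apply Lemma 1 with these portions as bags.

**Theorem 2.** *Let $c_{ij}=a_i\times c_j$, and let the number of distinct factors $a_i$ be fixed. For every fixed $\varepsilon'>0$, LEX$(\sum C_j,MMC)$ with arbitrary ties has a polynomial-time $(1,1+\varepsilon')$-approximation.*

**Proof.** A state consists of $O(1)$ polynomially bounded integers. Suppose $MMC^*\le V$. In an optimal schedule, each machine has $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ of the first $N$ jobs at every check in Step 3. Rounding adds at most $\varepsilon u_g$ to group $g$. So this schedule passes all checks.

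Conversely, suppose A2 accepts, and let $R_l$ be the union of the $l$-th portions. Suppose $j\in R_l$ and $j'\in R_{l'}$, with $l<l'$ and $p_{j'}<p_j$. At the check for $p_{j'}$, the group of $j$ gives $\lfloor N/m\rfloor<l$, and the group of $j'$ gives $\lceil N/m\rceil>l$. This is impossible. Hence the $R_l$ are valid ranks, and $\sum C_j$ is minimum. By Lemma 1, the loads are at most $(1+2\varepsilon)u_g$. Binary search on $V$ completes the proof. □

### 4.2. The general case

Theorem 3 of Lee et al. (2014) shows that one heuristic has an unbounded ratio. We show that, unless P = NP, the same holds for every polynomial-time algorithm.

We use the theorem of Zuckerman (2007): for every $\zeta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\zeta}$. The use of monochromatic cliques follows the hardness proof for vector scheduling by Chekuri and Khanna (2004). Here ties are used to encode the choice of a color.

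**Theorem 3.** *Unless P = NP, there is no constant $\beta$ for which LEX$(\sum C_j,MMC)$, with $c_{ij}=a_i\times c_j$, binary-encoded costs and ties allowed, has a polynomial-time $(1,\beta)$-approximation. This holds even if every processing time that occurs in two ranks is shared by only two jobs.*

**Proof.** Suppose such an algorithm exists for an integer $\beta\ge2$. Take a graph on the vertices $1,\dots,N$ and a number of colors $h$ with $2\le h\le N$. Number the pairs $(C,l)$, where $C$ is a clique of size $\beta+1$ and $l$ is a color, as $1,\dots,D$. Put
$$m=D+2,\qquad k=Nh,\qquad M=(\beta+1)k,\qquad V=M^{D+1},\qquad \omega_i=V/M^i .$$
Let $a_1=a_2=1$, and let $a_{i+2}=M^i$ for $1\le i\le D$.

A *token* is a designated job of cost $\omega_1$. For each vertex $v$ and color $l$, put $r=(v-1)h+l$ and create the following jobs.

- There are $D$ *ordinary* jobs of processing time $2r$. The $i$-th has cost $\omega_i$ if the $i$-th pair is $(C,l)$ with $v\in C$. Otherwise it has cost $\omega_{i+1}$.
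- If $l\in\{1,h\}$, there is a token of processing time $2r$.
- If $l<h$, there are two jobs of processing time $2r+1$: a token and a job of cost zero.

The instance has polynomial encoding length. Rank $r$, which we call $(v,l)$, contains all jobs of time $2r$ and one job from each adjacent pair of odd time. The only freedom is the direction in which each such pair sends its token.

The $h$ ranks of a vertex share $h+1$ tokens, so one of them has two. Moreover, any chosen rank of the vertex can be made the only one with two tokens, by sending all movable tokens toward it.

Suppose the graph has a proper $h$-coloring. Give two tokens to $(v,l)$ exactly when $v$ has color $l$. In each rank, assign to machines $1,\dots,m$ first the tokens, then the ordinary jobs in order, and last the job of cost zero, if there is one.

From a rank with two tokens, machine $i+2$ receives the $i$-th ordinary job. From any other rank, it receives cost at most $\omega_{i+1}$. A clique has at most one vertex of each color, so at most one job on machine $i+2$ has cost above $\omega_{i+1}$. Machines 1 and 2 each cost at most $k\omega_1$. Hence
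$$MMC^*\le V+kV/M=\frac{\beta+2}{\beta+1}V,$$
and the assumed algorithm returns a schedule with $MMC<(\beta+1)V$.

Now take any schedule with minimum $\sum C_j$ and $MMC<(\beta+1)V$. Give each vertex $v$ a color $l$ such that $(v,l)$ has two tokens. Suppose that, for the $i$-th pair $(C,l)$, all vertices of $C$ receive color $l$.

Each of the corresponding $\beta+1$ ranks has at least $i+2$ jobs of cost at least $\omega_i$. One of them is on a machine of index at least $i+2$. On a machine of larger index it would cost at least $MV\ge(\beta+1)V$, so it is on machine $i+2$. That machine then costs at least $(\beta+1)V$, a contradiction.

By trying all $h$, we therefore partition a graph of chromatic number $\chi$ into at most $\max\{2,\chi\}$ classes with no clique of size $\beta+1$.

If such a class has at least $x^\beta$ vertices, for an integer $x$, then an independent set of size $x$ can be found in polynomial time. This follows by induction on $\beta$, the case $\beta=1$ being trivial. If some vertex has at least $x^{\beta-1}$ neighbors, recurse in its neighborhood. Otherwise choose vertices greedily.

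Repeatedly removing such sets colors each class with $O(N^{1-1/\beta})$ colors. This approximates $\chi$ within $O(N^{1-1/\beta})$, so P = NP by Zuckerman's theorem. □

Table 1 of Lee et al. (2014) attributes a $(1,2)$ guarantee for LEX$(\sum C_j,MMC)$ to the method of Shmoys and Tardos (1993). By Theorem 3, this guarantee cannot hold for general multiplicative costs with ties unless P = NP.

## 5. Conclusions

For multiplicative costs, the approximability of LEX$(\sum C_j,MMC)$ depends on whether the ranks are given or must be chosen. With unique ranks, there is a PTAS for arbitrary factors. With ties, there is a PTAS for a fixed number of distinct factors, but no constant ratio in general unless P = NP. Additive costs behave differently, since they admit a PTAS even with ties (Li, 2026b). Table 1 summarizes the comparison.

**Table 1.** Guarantees for LEX$(\sum C_j,MMC)$ with $c_{ij}=a_i\times c_j$.

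| Ranks | Factors | Heuristics of Lee et al. (2014) | This paper |
|---|---|---|---|
| Unique | Arbitrary | No constant ratio proved | $(1,1+\varepsilon)$ |
| Ties allowed | $a_1=\dots=a_{m-1}=1$ | $(1,2-\frac1{2(m-1)})$ | $(1,1+\varepsilon)$ |
| Ties allowed | Fixed number of values | No constant ratio proved | $(1,1+\varepsilon)$ |
| Ties allowed | Arbitrary, in binary | H3 is unbounded | No constant ratio unless P = NP |

The exponent in the running time of Algorithm A1 grows very quickly with $1/\varepsilon$, whereas the heuristics of Lee et al. take $O(n\log n)$ time. A practical algorithm with a small constant ratio for unique ranks would be useful.

The reduction in Theorem 3 uses exponentially large factors. It leaves open whether a PTAS exists with ties when the factors are polynomially bounded. It also leaves open what can be achieved if the total completion time may slightly exceed its minimum.

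## Appendix A. Procedure for converting a relaxed assignment

We prove Lemma 2. Sections A.1–A.3 show that a certain linear program is feasible, and only Section A.4 has to be executed. For a fraction of a job, *mass* means the fraction itself, and *volume* means mass times size.

### A.1. A plan for the small jobs

Go through the groups from last to first. Whenever a bag has more than $m_g$ jobs in $g$, move surplus small jobs to the preceding group. By (R2), there are enough small jobs, and no surplus arises in the first group. The moved jobs remain small, and no $S(I)$ increases.

Add jobs of size zero until each bag has exactly $m_g$ jobs in each group. Spread each job evenly over its group. Every position now holds mass one from every bag.

Allow the volume of a small job $j$ to go to its own group or to any later group up to position $d_j$. Give position $t$ room $(1+\varepsilon)u_t-\|K_t\|$ for this volume. Since $12\gamma T_t\le\varepsilon u_t$, the hypothesis of the lemma gives Hall's condition for this transportation problem. Only intervals need to be checked, because every allowed set is an interval that ends at the end of a class.

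Spread a solution evenly within the groups, and call it the *plan*. It moves volume only to later positions. All volume planned for position $d$ comes from jobs of size at most $\delta T_d$. The plan ignores the bags.

Make $H$ copies of the fractional assignment, each with weight $1/H$. In copy $h$, mass initially in position $t$ is *fixed* if its job has size above $\tau_hu_t$. All other mass is *free*, and stays free when it moves. By (2), small jobs are free in every copy.

By (R1) and (1), the weighted fixed volume in position $t$ is $(1+\varepsilon)u_t-f_t$. Let $\ell_t$ be the weighted free volume, with initial value $\ell_t^0$. If the plan sends $\mathrm{out}_t$ from $t$ and brings $\mathrm{in}_t$ to $t$, then
$$\ell_t^0-\mathrm{out}_t+\mathrm{in}_t\le f_t. \tag{10}$$

### A.2. Exchanges

An *exchange* from position $i$ to position $t$ admits either all free mass at $i$ or the free mass up to some size. We use it only when
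$$\text{every admitted job in copy }h\text{ has size at most }2\tau_hu_t/\varepsilon^2. \tag{11}$$

For each copy and each bag, pair the unit mass at $i$ with the unit mass at $t$. Consider the pairs in which the job at $i$ is admitted and the job at $t$ is free and smaller. Swapping a common fraction of these pairs preserves the bag constraints. It can transfer any volume between zero and some maximum.

If the requested volume exceeds this maximum, we swap all these pairs and say that the exchange *jams*. After a jam, each admitted job at $i$ is paired either with a free job at least as large or with fixed mass. By (11), the admitted volume paired with fixed mass is at most
$$\frac1H\sum_{s\in K_t}\ \sum_{h:\ \tau_hu_t<s}\frac{2\tau_hu_t}{\varepsilon^2}\le\frac{4\|K_t\|}{H\varepsilon^2}\le\varepsilon^2u_t\le\varepsilon f_t .$$
Thus, after a jam,
$$\text{the admitted volume at }i\text{ is at most }\ell_t+\varepsilon f_t. \tag{12}$$

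### A.3. Carrying out the plan

Process the positions in the order $m,m-1,\dots,1$. A *reservation* is an amount of room located at a position $t$ and owned by a position $d\le t$ with $f_t\ge\varepsilon f_d$. Unprocessed positions are untouched. For the processed ones we maintain two invariants.

- **(I1)** The reservations owned by $d$ add up to the volume planned for $d$ from unprocessed positions.
- **(I2)** We have $\ell_t\le(1+3\varepsilon)f_t$. If reservations are located at $t$, their sum plus $\ell_t$ is at most $(1+2\varepsilon)f_t$.

To process $i$, take from each $d>i$ reservations equal to the volume planned from $i$ to $d$. Such a reservation, located at $t$, is *distant* if $f_t<\varepsilon f_i$, and *close* otherwise. Try to fill each by an exchange from $i$ to $t$, in the following order.

1. Treat the distant reservations in decreasing order of their former owner $d$, admitting the jobs of size at most $\delta T_d$.
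2. Treat the close reservations, admitting all free mass.

Condition (11) holds in both cases. For a distant reservation, $\delta T_d\le\tau_Hu_d$ and $u_d\le f_d/\varepsilon\le2u_t/\varepsilon^2$. For a close one, $u_i\le2u_t/\varepsilon^2$ in the same way. The free jobs at $i$ in copy $h$ still have size at most $\tau_hu_i$, because they have only been replaced by smaller ones.

Suppose some distant exchange jams, and consider the last one, with former owner $d$. Initially, the volume at $i$ of jobs of size at most $\delta T_d$ was at least the sum of the reservations tried so far. Each exchange so far has reduced this volume by exactly the amount transferred. By (12) and (I2), what remains is at most $(1+3\varepsilon)f_t\le2\varepsilon f_i$. Hence the distant reservations have total unfilled amount at most $2\varepsilon f_i$. Cancel this amount.

Let $v$ be the unfilled amount of the close reservations. Then $\ell_i\le\ell_i^0-\mathrm{out}_i+v+2\varepsilon f_i$, and (10) gives
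$$\mathrm{in}_i\le(1+2\varepsilon)f_i-\ell_i+v. \tag{13}$$
Position $i$ may own the unfilled close reservations.

*Case 1: $\ell_i\le(1+2\varepsilon)f_i$.* Create a further reservation of $(1+2\varepsilon)f_i-\ell_i$ at $i$. By (13), position $i$ now owns at least $\mathrm{in}_i$.

*Case 2: $\ell_i>(1+2\varepsilon)f_i$.* By (13), $v>\mathrm{in}_i\ge0$, so no further reservation is needed. Some close exchange has jammed, and (12) gives $\ell_i\le(1+3\varepsilon)f_t\le(1+3\varepsilon)f_i$.

In both cases, cancelling any surplus restores (I1) and (I2).

At the end, average the copies. The load in position $t$ is at most $(1+\varepsilon)u_t+3\varepsilon f_t\le(1+5\varepsilon)u_t$.

Call a job *huge* if its size exceeds $\tau_1u_g$, where $g$ is its group in the relaxed assignment. Huge jobs have not left their groups. By (11), all other mass in position $t$ belongs to jobs of size at most $2\tau_1u_t/\varepsilon^2=\varepsilon u_t$.

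### A.4. Rounding

Keep the huge jobs in their groups. We have shown that the other jobs can be assigned fractionally to groups so that

- job $j$ uses group $g$ only if $s_j\le\varepsilon u_g$;
- each bag has mass $m_g$ in $g$, including its huge jobs;
- the total volume in $g$ is at most $(1+5\varepsilon)m_gu_g$.

Find such an assignment by linear programming.

For a bag $B$, the first two conditions define a transportation polytope. Let $P_B$ be its image under the map that records the volume in each group. We claim that every edge of $P_B$ changes only two coordinates. This is the familiar property of polytopes optimized by a greedy rule (Edmonds, 1970), and we verify it directly.

Give the groups distinct prices $\lambda_g$ per unit volume. Some cheapest integral assignment puts the largest job in the cheapest group that admits it and has a place for the bag. Indeed, if the job is elsewhere, swap it with a job of that group. The swap is allowed, since the other job is no larger, and it does not raise the price. Repeating the argument gives an optimal vector that depends only on the order of the prices.

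This vector is optimal on an open set of prices, and hence uniquely optimal there. The normal cone of an edge, which has codimension one, therefore lies in a hyperplane $\lambda_g=\lambda_{g'}$. This proves the claim. It follows that at most $2l$ coordinates vary on a face of dimension $l$.

Start with all groups *active* and with $F_B=P_B$. Repeat the following.

1. Choose a vertex $(z_B)_B$ of the set of points in $\prod_BF_B$ that preserve the total volume of every active group.
2. Replace each $F_B$ by its smallest face containing $z_B$.
3. Stop if no group is active. Otherwise deactivate a group whose coordinate varies on at most two of the faces $F_B$.

The group in Step 3 exists. At a vertex, the dimensions of the faces sum to at most the number of active groups, and each dimension accounts for at most two varying coordinates.

After group $g$ is deactivated, at most two bags change their volume in it, each by at most $m_g\varepsilon u_g$. At the end, every $z_B$ is a vertex of $P_B$ and is thus the image of an integral assignment.

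All operations take polynomial time. Vertices are found by lexicographic linear optimization. The smallest face containing $z_B$ is obtained by deleting the job–group pairs that vanish in every assignment with image $z_B$.

Each group now has total size at most $(1+7\varepsilon)m_gu_g$, with $m_g$ jobs from each bag. By (R1), every size among its huge jobs occurs a multiple of $m_g$ times. Lemma 1, with $x=\varepsilon u_g$, gives a proper assignment with loads at most $(1+8\varepsilon)u_g$. □

## References

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics, 3*, 1–8.

Chekuri, C., & Khanna, S. (2004). On multidimensional packing problems. *SIAM Journal on Computing, 33*, 837–851.

Chekuri, C., & Khanna, S. (2005). A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing, 35*, 713–728.

Das, S., & Wiese, A. (2017). On minimizing the makespan when some jobs cannot be assigned on the same machine. In *25th Annual European Symposium on Algorithms*, LIPIcs 87 (pp. 31:1–31:14).

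Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). Gordon and Breach.

Grage, K., Jansen, K., & Klein, K.-M. (2019). An EPTAS for machine scheduling with bag-constraints. In *31st ACM Symposium on Parallelism in Algorithms and Architectures*. arXiv:1810.07510.

Hochbaum, D. S., & Shmoys, D. B. (1988). A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. *SIAM Journal on Computing, 17*, 539–551.

Lee, K., Leung, J. Y.-T., Jia, Z.-h., Li, W., Pinedo, M. L., & Lin, B. M. T. (2014). Fast approximation algorithms for bi-criteria scheduling with machine assignment costs. *European Journal of Operational Research, 238*, 54–64.

Leung, J. Y.-T., Lee, K., & Pinedo, M. L. (2012). Bi-criteria scheduling with machine assignment costs. *International Journal of Production Economics, 139*, 321–329.

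Li, W. (2026a). Approximation algorithms for identical parallel machine scheduling with assignment costs. arXiv:2610.33666.

Li, W. (2026b). Approximation schemes for bi-criteria scheduling on identical parallel machines with additive assignment costs. arXiv:2612.24013.

Page, D. R., & Solis-Oba, R. (2020). Makespan minimization on unrelated parallel machines with a few bags. *Theoretical Computer Science, 821*, 34–44.

Shmoys, D. B., & Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming, 62*, 461–474.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing, 3*, 103–128.
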